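# OPTIMAL RELAXATION FOR THE UZAWA ALGORITHM WITH INNER SOR ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Uzawa algorithm is analyzed when each inner solve is replaced by a fixed number of successive overrelaxation (SOR) sweeps. The leading block is assumed to satisfy a numerical radius bound with constant $\mu<1$. For consistently ordered and Stieltjes matrices, $\mu$ is the Jacobi spectral radius. Let $\kappa$ be the condition number of the preconditioned Schur complement. For problems with zero (2,2) block, it is shown that one sweep per step, with explicit parameters, asymptotically reduces the error by a factor $e$ in at most $(1+8/\kappa)\sqrt{27\kappa/(8(1-\mu^2))}$ sweeps. The bound extends to stabilized problems for a wide range of $\kappa$. As $\kappa\to\infty$ and $\mu\to1$, it is optimal in the worst case, including the constant, among all sweep counts and constant parameters. Young's relaxation parameter gives a worst-case cost proportional to $\kappa$ instead of $\sqrt\kappa$. It is also shown that for an inf-sup stable discretization of the Stokes equations on a square, Young's parameter and the classical outer parameter lead to divergence for any fixed number of sweeps once the mesh is fine enough.

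**Key words.** Uzawa, successive overrelaxation, inner iteration, field of values, saddle point, Stokes

**AMS subject classifications.** primary 65F10; secondary 65N22, 15A60

## 1. Introduction.

Let $A$ be a symmetric positive-definite matrix of order $n$, let $C$ be symmetric positive semidefinite, and suppose that we wish to solve

$$
\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix}. \tag{1}
$$

Let $Q$ be a symmetric positive-definite preconditioner for $S=BA^{-1}B^T+C$. We assume that the eigenvalues of $Q^{-1}S$ lie in $[\lambda_1,\lambda_2]$, with $\lambda_1>0$, and we put $\kappa=\lambda_2/\lambda_1$. Write $A=D-L-L^T$, where $D$ is the (block) diagonal of $A$ and $L$ is strictly (block) lower triangular. The Uzawa algorithm with $m$ inner SOR sweeps has parameters $0<\omega<2$ and $\alpha>0$:

$$
\begin{aligned}
&\textbf{for } k=0,1,2,\ldots\ \textbf{do}\\
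&\qquad \text{Starting from } u_k, \text{ apply } m \text{ SOR}(\omega) \text{ sweeps to } Au=f-B^Tp_k \text{ to get } u_{k+1}\\
&\qquad p_{k+1}=p_k+\alpha Q^{-1}(Bu_{k+1}-Cp_k)\\
&\textbf{enddo}
\end{aligned} \tag{2}
$$

The *convergence factor* $\rho$ is the spectral radius of this iteration. The *cost* is $W=m/\log(1/\rho)$, the asymptotic number of sweeps needed to reduce the error by a factor $e$. We set $W=\infty$ if $\rho\ge1$.

Throughout, we assume that for some $0<\mu<1$,

$$
2\,|u^*Lu|\le \mu\, u^*Du\qquad\text{for all } u\in\mathbb C^n. \tag{3}
$$

In two classical cases this holds with $\mu$ equal to the spectral radius of the Jacobi matrix. If $A$ is consistently ordered, it holds because the eigenvalues of $D^{-1}(e^{i\phi}L+e^{-i\phi}L^T)$ do not depend on $\phi$. If $A$ is a Stieltjes matrix and $D$ is its diagonal, it holds for every ordering because $L$ has nonnegative entries. We use the abbreviations

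$$
\varepsilon=\sqrt{1-\mu^2},\qquad \gamma=\frac{2-\omega}{\omega},\qquad a_1=\alpha\lambda_1,\qquad a_2=\alpha\lambda_2. \tag{4}
$$

For a consistently ordered system on its own, the best relaxation parameter is Young's $\omega_b=2/(1+\varepsilon)$, that is, $\gamma=\varepsilon$ [13], [14].

Elman and Golub [9] used SOR with this parameter as one of three inner solvers for their inexact Uzawa algorithm, with the number of sweeps set by a residual test. It was the only one of the three for which they measured convergence factors greater than one. They also cite experiments of Fortin and Glowinski [10] in which about ten SOR sweeps per step were enough. This raises a question. *Is the parameter that is best for SOR also best for SOR inside the Uzawa algorithm? If not, which parameter and how many sweeps should be used?*

Our main result is that the choice

$$
m=1,\qquad \gamma=\gamma_*=\varepsilon\sqrt{3\kappa/8},\qquad \omega=\omega_*=\frac{2}{1+\gamma_*},\qquad \alpha=\frac{8\gamma_*}{9\lambda_2} \tag{5}
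$$

is asymptotically optimal. Over problems with $C=0$, the smallest worst-case cost obtainable from any $m$, $\omega$, and $\alpha$ is

$$
\left(\sqrt{27/8}+o(1)\right)\frac{\sqrt\kappa}{\varepsilon}\qquad\text{as }\kappa\to\infty,\ \mu\to1, \tag{6}
$$

and (5) attains it. With $\omega_b$, the smallest worst-case cost has order $\kappa/\varepsilon$. Thus, by overrelaxing less, algorithm (2) gains a square root in the outer condition number and keeps the square root in the inner one. No additional vectors or inner products are needed.

Informally, SOR behaves like a wave equation with damping $\gamma$ [11]. The pressure update feeds energy into the waves, so the damping limits the outer step. Young's parameter supplies only the damping that the inner problem needs.

Most analyses of inexact Uzawa algorithms fall into two groups. The first requires a symmetric approximation to $A$, which excludes SOR; see Bramble, Pasciak, and Vassilev [3] and Zulehner [17]. The second allows any inner solver that is accurate enough; see [9], [3], Cheng [5], and Bacuta [1]. The best condition of this kind known to us is $a_2<2(1-\delta)/(1+\delta)$, where $\delta$ is the energy-norm contraction number of the inner solve [1]. For SOR on a consistently ordered matrix with Jacobi radius $\mu$, we have $\delta\ge(\omega_b-1)^m$, so this condition requires $a_2<2m\varepsilon$. The step in (5) is larger by a factor of order $\sqrt\kappa$.

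The one-sweep iteration itself is not new. Zhang and Shang [16] and Yun [15] give convergence conditions for methods of this form, but we know of no determination of its optimal parameters or cost. Cipolla and Gondzio [6] show that a constant, problem-dependent number of SOR sweeps suffices in an augmented Lagrangian method. The closest precedent for the factor $\sqrt\kappa$ is the generalized SOR method of Bai, Parlett, and Wang [2], which underrelaxes *exact* solves with $A$. Fields of values were applied to SOR by Eiermann [8].

The paper is organized as follows. In §2, we relate the eigenvalues of (2) to an ellipse in the complex plane. In §3, we derive a convergence threshold and a cost bound for one sweep, and in §4, we prove lower bounds for any number of sweeps. In §5, we obtain a necessary condition for convergence of each individual problem and apply it to the Stokes equations.

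## 2. The Uzawa algorithm with inner SOR sweeps.

Let $M=\omega^{-1}D-L$. In energy coordinates, one SOR sweep multiplies the error by $G=I-A^{1/2}M^{-1}A^{1/2}$. Since $2M-A=\gamma D+L^T-L$, we have

$$
G=(H-I)(H+I)^{-1},\qquad H=A^{-1/2}(\gamma D+L^T-L)A^{-1/2}. \tag{7}
$$

The symmetric part of $H$ is positive definite, so $\|G\|<1$. Unmarked norms are Euclidean, and $\operatorname{fov}(H)=\{w^*Hw:\|w\|=1\}$ is the field of values. Put $x_*=2\gamma/\varepsilon^2$, and define the solid ellipse

$$
\mathcal E=\left\{\zeta=x+iy:\ 1+y^2\le\frac{2x}{\gamma}\Big(1-\frac{x}{x_*}\Big)\right\}. \tag{8}
$$

LEMMA 2.1. *We have $\operatorname{fov}(H)\subset\mathcal E$. The real points of $\mathcal E$ form the interval $[\gamma/(1+\mu),\gamma/(1-\mu)]$, and all points of $\mathcal E$ satisfy*

$$
0<x<x_*,\qquad 1+y^2\le\varepsilon^{-2},\qquad x\ge\frac{\gamma}{1+\mu}(1+y^2). \tag{9}
$$

*Proof.* Let $u^*Du=1$ and $l=u^*Lu$. The Rayleigh quotient of $H$ at $A^{1/2}u$ is

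$$
\zeta(l)=\frac{\gamma-2i\operatorname{Im}l}{1-2\operatorname{Re}l}.
$$

This map takes the disk $|l|\le\mu/2$ onto the set $(x-\gamma)^2+\gamma^2y^2\le\mu^2x^2$, which is $\mathcal E$. The range of $x$ follows. Maximizing the right side of (8) gives the second inequality of (9). The third holds because $x\ge\gamma/(1+\mu)$ implies $1-x/x_*\le(1+\mu)/2$. $\square$

If $C=0$, let $F=G^m$ and $\hat B=\alpha^{1/2}Q^{-1/2}BA^{-1/2}$. The scaled errors $w_k=A^{1/2}(u-u_k)$ and $q_k=\alpha^{-1/2}Q^{1/2}(p-p_k)$ then satisfy

$$
w_{k+1}=Fw_k-(I-F)\hat B^Tq_k,\qquad q_{k+1}=q_k+\hat Bw_{k+1}. \tag{10}
$$

If $C\ne0$, append the component $-C^{1/2}(p-p_k)$ to $w_{k+1}$. Then (10) holds with $F=G^m\oplus0$ and $\hat B=\alpha^{1/2}Q^{-1/2}(BA^{-1/2},\ C^{1/2})$, and only zero eigenvalues are added to the iteration. In both cases, put

$$
T=\hat B^T\hat B,\qquad K=(I+F)(I-F)^{-1}.
$$

Since $\hat B\hat B^T=\alpha Q^{-1/2}SQ^{-1/2}$, the nonzero eigenvalues of $T$ lie in $[a_1,a_2]$. For $m=1$, the matrix $K$ is $H$ or $H\oplus I$.

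We describe an eigenvalue $z\neq1$ by $v=(1+z)/(1-z)=\xi+i\eta$. Then $|z|<1$ if and only if $\xi>0$. In that case $\log(1/|z|)=\operatorname{artanh}(2/R(v))$, where $R(v)=(1+|v|^2)/\xi$, and consequently

$$
\tfrac12R(v)-1\le\frac1{\log(1/|z|)}\le\tfrac12R(v). \tag{11}
$$

LEMMA 2.2. *Let $z$ be an eigenvalue of the iteration (10). Then $z\ne1$, and there are a unit vector $w$ and a number $s\in[0,a_2]$ such that, with $\zeta=w^*Kw=x+iy$ and $\theta=1-s\xi$,*

$$
2x=(1+\theta)\xi+s(1+\eta^2),\qquad y=\theta\eta, \tag{12}
$$

$$
\|(vI-K)w\|^2\ge\tfrac12a_1\,|v^2-1|\,|v-\zeta|. \tag{13}
$$

*In particular, $\rho<1$ if $\operatorname{fov}(K)$ lies in the region $x>\tfrac12a_2(1+y^2)$.*

*Proof.* Let $(w,q)$ be an eigenvector. If $z=1$, then $w=-\hat B^Tq$ and $\hat Bw=0$, which forces $q=0$ and $w=0$. Hence $z\ne1$ and $q=z\hat Bw/(z-1)$. We may therefore take $\|w\|=1$, and

$$
\big[(z-1)(zI-F)+z(I-F)T\big]w=0. \tag{14}
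$$

Because $(I-F)^{-1}(zI-F)=\tfrac12(1-z)(vI-K)$ and $v^2-1=4z/(1-z)^2$, this is equivalent to

$$
(vI-K)w=\tfrac12(v^2-1)Tw .
$$

Let $s=w^*Tw$. Then $v-\zeta=\tfrac12s(v^2-1)$, whose real and imaginary parts give (12). Inequality (13) follows from $\|Tw\|^2\ge a_1s$. Finally, if $\xi\le0$, then $\theta\ge1$, and (12) gives $2x\le a_2(1+y^2)$. $\square$

*Remark* 2.1. If $S$ is singular, the component of $q_k$ in the null space of $\hat B^T$ is constant and does not affect the other components. The results then apply to pressures modulo the null space of $S$, with $\lambda_1$ a lower bound for the nonzero eigenvalues.

## 3. Convergence with one sweep.

The parabolic region of Lemma 2.2 is convex. By (9), it contains $\mathcal E$ if $a_2<2\gamma/(1+\mu)$, and it contains the point $1$ if $a_2<2$. This proves the following result.

THEOREM 3.1. *Let $m=1$. If $C\ne0$, assume that $\alpha\lambda_2<2$. Then (2) converges whenever*

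$$
\alpha\lambda_2<\frac{2}{1+\mu}\cdot\frac{2-\omega}{\omega}. \tag{15}
$$

*In particular, if $C=0$ or $\omega\ge1$, then $\omega(1+\alpha\lambda_2)\le2$ is sufficient for every $\mu<1$.*

We show in §4 that the right side of (15) cannot be increased.

*Remark* 3.1. Some hypothesis such as (3) is needed. For quadratic problems, the multiblock alternating direction method of multipliers is an instance of (2) with $m=\omega=1$ [12]. The example of Chen, He, Ye, and Yuan [4] diverges with $\alpha\lambda_2=1$.

THEOREM 3.2. *Let $m=1$ and $\alpha\lambda_2\le\frac89\gamma$. If $C\neq0$, assume that $|\gamma-1|\le\mu$. Then*

$$
W\le\max\left\{\frac{3\gamma}{\varepsilon^2},\ \frac1{\alpha\lambda_1}\right\}+\frac9\gamma. \tag{16}
$$

*Proof.* The condition $|\gamma-1|\le\mu$ means that $1\in\mathcal E$, so $\operatorname{fov}(K)\subset\mathcal E$ in all cases. Take an eigenvalue and use the notation of Lemma 2.2. By Theorem 3.1, $\xi>0$. Put $\xi'=(1+\eta^2)/\xi$, so that $R=R(v)=\xi+\xi'$. By (11), it suffices to prove

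$$
R\le\max\{3x_*,\,2/a_1\}+18/\gamma .
$$

We may assume that $R>3x_*$. The first equation of (12) reads

$$
2x=(1+\theta)\xi+(1-\theta)\xi'=(1-\theta)R+2\theta\xi. \tag{17}
$$

If $|\theta|\le\frac13$, then $2x\ge\frac23R>2x_*$, contrary to (9). Two cases remain.

*Case 1: $\frac13<\theta\le1$.* Put $d=1-x/x_*\in(0,1)$. From (12) and (8),

$$
\theta^2\xi\xi'=\theta^2+y^2\le \frac{2xd}{\gamma},\qquad 2x=\xi(1+\theta+s\xi')\le\xi\big(2+\tfrac89\gamma\xi'\big).
$$

Together these give

$$
\xi'(9\theta^2-8d)\le18/\gamma. \tag{18}
$$

Let $\delta=1-3x_*/R\in(0,1)$, so that $R/x_*\ge3(1+\delta)$. Using (17) to express $d$, we find

$$
\begin{aligned}
9\theta^2-8d&\ge(3\theta-2)^2+12(1-\theta)\delta+8\theta\xi/x_*\\
&\ge\delta(4-3\theta)^2+8\theta\xi/x_*\ \ge\ \delta+\tfrac83\,\xi/x_* .
\end{aligned}
$$

Equation (17) also gives $\xi\le\frac32x_*$, and hence $\xi'\ge\frac32x_*$. The left side of (18) is therefore at least $\delta\xi'+4\xi\ge\delta R=R-3x_*$. Thus $R\le3x_*+18/\gamma$.

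*Case 2: $\theta<-\frac13$.* By (17), $R/2=(x+|\theta|\xi)/(1+|\theta|)$ is a convex combination of $x$ and $\xi$. Since $x<x_*$ and $R/2>\frac32x_*$, it follows that

$$
\xi>\tfrac32x_*=3\gamma/\varepsilon^2,\qquad |v-\zeta|>\tfrac12x_*=\gamma/\varepsilon^2 .
$$

Moreover, $|\eta|\le3|y|$. By (9), this yields $\xi'\le3/\gamma$ and $\eta y\ge-3\varepsilon^{-2}$.

Let $K_+$ and $K_-$ be the symmetric and skew-symmetric parts of $K$. By (9), $0\le K_+\le x_*I$ and $\|K_-\|\le1/\varepsilon$. In particular, $\|K_+w\|^2\le x_*x$, so that

$$
\|Kw\|^2\le\tfrac32\|K_+w\|^2+3\|K_-w\|^2\le\xi x+3\varepsilon^{-2}\le\operatorname{Re}(\bar v\zeta)+6\varepsilon^{-2}.
$$

Consequently,

$$
\begin{aligned}
\|(vI-K)w\|^2&=|v|^2-2\operatorname{Re}(\bar v\zeta)+\|Kw\|^2\\
&\le\operatorname{Re}\big(\bar v(v-\zeta)\big)+6\varepsilon^{-2}\le|v-\zeta|\,(|v|+6/\gamma).
\end{aligned}
$$

Comparison with (13) gives

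$$
\frac2{a_1}\ge\frac{|v|^2-1}{|v|+6/\gamma}\ge|v|-\frac6\gamma-\frac1{|v|}\ge\xi-\frac7\gamma .
$$

Hence $R=\xi+\xi'\le2/a_1+10/\gamma$. $\square$

With $\alpha\lambda_2=\frac89\gamma$, the two terms of the maximum in (16) are $3\gamma/\varepsilon^2$ and $9\kappa/(8\gamma)$. They are equal at $\gamma=\gamma_*$, which gives the following bound.

COROLLARY 3.3. *Suppose that $C=0$, or that $\frac{1-\mu}{1+\mu}\le\frac{3\kappa}8\le\frac{1+\mu}{1-\mu}$. With the parameters (5),*

$$
W\le\Big(1+\frac8\kappa\Big)\sqrt{\frac{27}8}\ \frac{\sqrt\kappa}{\varepsilon}. \tag{19}
$$

## 4. Optimal parameters.

We now allow any number of sweeps. Fix $\mu$, $\lambda_1$, and $\lambda_2$. Let $\overline W=\overline W(m,\omega,\alpha)$ be the supremum of $W$ over all problems with $C=0$ that satisfy (3) and have the eigenvalues of $Q^{-1}S$ in $[\lambda_1,\lambda_2]$. The lower bounds below use only tridiagonal Stieltjes matrices $A$. They therefore hold within each of the two classical cases of §1.

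For $\zeta\in\mathcal E$, put $g=g(\zeta)=(\zeta-1)/(\zeta+1)$. The scalar version of (14) is

$$
(z-1)(z-g^m)+tz(1-g^m)=0,\qquad \zeta\in\mathcal E,\quad t\in[a_1,a_2]. \tag{20}
$$

LEMMA 4.1. *Let $\bar\rho$ be the largest modulus of a root of any of the equations (20). There is a sequence of problems in the class above, with tridiagonal Stieltjes matrices $A$, for which $\liminf\rho\ge\bar\rho$.*

*Proof.* Let $\bar g=\max_{\mathcal E}|g|\in(0,1)$. The roots of (20) have product $g^m$, so $\bar\rho\ge\bar g^{\,m/2}>\bar g^{\,m}$. Choose $\zeta$, $t$, and a root $z_0$ with $|z_0|=\bar\rho$. Write $\zeta=\zeta(l)$ as in Lemma 2.1, with $l=|l|e^{i\phi}$ and $|l|\le\mu/2$.

Let $L_n$ be $|l|$ times the lower shift matrix of order $n$. Then $A_n=I-L_n-L_n^T$ satisfies (3) and has its eigenvalues in $[1-\mu,1+\mu]$. The unit vector $u_n=n^{-1/2}(e^{-ij\phi})_{j=1}^n$ satisfies

$$
\|L_nu_n-lu_n\|\to0,\qquad \|L_n^Tu_n-\bar lu_n\|\to0 .
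$$

Hence the normalization $w_n$ of $A_n^{1/2}u_n$ satisfies $\|H_nw_n-\zeta w_n\|\to0$. By (7), $\|F_nw_n-g^mw_n\|\to0$.

Next, we have $zI-G_n=[(z-1)H_n+(z+1)I](H_n+I)^{-1}$. Each point in the field of values of the bracketed matrix has the form $(\zeta'+1)(z-g(\zeta'))$ with $\zeta'\in\mathcal E$, and so has modulus at least $|z|-\bar g$. Since $\|H_n\|$ is bounded,

$$
\|(zI-G_n)^{-1}\|\le c/(|z|-\bar g)\qquad\text{for }|z|>\bar g,
$$

with $c$ independent of $n$. Factoring $zI-G_n^m$ over the $m$th roots of $z$ shows that $(zI-F_n)^{-1}$ is uniformly bounded on compact subsets of $|z|>\bar g^{\,m}$. On such sets,

$$
z-1+tz\,w_n^*(zI-F_n)^{-1}(I-F_n)w_n\ \longrightarrow\ z-1+tz\,\frac{1-g^m}{z-g^m}
$$

uniformly. By Hurwitz's theorem, the functions on the left have zeros $z_n\to z_0$.

Each $z_n$ is an eigenvalue of the complex iteration (10) with $\hat B=t^{1/2}w_n^*$ and with $\hat B^*$ in place of $\hat B^T$. Separating real and imaginary parts gives a real problem with the eigenvalue $z_n$. It has $A=A_n\oplus A_n$, two pressure unknowns, $Q=I$, and $\alpha S=tI$. $\square$

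Appending decoupled blocks makes $\lambda_1$ and $\lambda_2$ actual eigenvalues, if desired, without decreasing $\rho$.

Put $\zeta_m=(1+g^m)/(1-g^m)$. In the variable $v$, equation (20) becomes

$$
(1-tv)^2=1+t^2-2t\zeta_m. \tag{21}
$$

If $\overline W<\infty$, then Lemma 4.1 and (11) show that every root of (21) satisfies

$$
\operatorname{Re}v>0,\qquad \overline W\ge m\big(\tfrac12R(v)-1\big). \tag{22}
$$

The two roots have sum $2/t$ and product $2\zeta_m/t-1$, and $R(v)\ge\operatorname{Re}v$. Taking $t=a_1$ and then $t=a_2$, we conclude that

$$
\overline W\ge m\Big(\frac{\kappa}{2a_2}-1\Big),\qquad\text{and}\qquad a_2<2\zeta_m\ \text{ whenever }\zeta_m\text{ is real}. \tag{23}
$$

In the same way, if $m=1$, $\zeta=\gamma/(1+\mu)$, and $t=a_2>2\zeta$, then (21) has a negative root, so $\bar\rho>1$. Thus some problem diverges as soon as $\alpha\lambda_2$ exceeds the right side of (15).

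THEOREM 4.2. *Let $\mu^2\ge\frac12$ and $\kappa\ge4$. For all $m$, $\omega$, and $\alpha$,*

$$
\overline W\ge\max\left\{\frac{\gamma}{\varepsilon^2},\ \frac{\kappa-4}{4\gamma}\right\}-2. \tag{24}
$$

*If $\overline W<\infty$, then also $a_2<2m\gamma$ and $a_2<2\max\{1,\gamma\}$.*

*Proof.* Assume that $\overline W<\infty$. Take $\zeta=\gamma/(1-\mu)\ge\gamma/\varepsilon^2$. Since $\bar\rho\ge|g|^{m/2}$, inequality (11) gives $\overline W\ge2/\log(1/|g|)\ge\zeta-2$. This is the first bound in (24).

If $\gamma\ge1$, take $\zeta=\gamma$. Then $1\le\zeta_m\le\gamma$, so (23) gives $a_2<2\gamma$ and $\overline W\ge\kappa/(4\gamma)-1$.

If $\gamma<1$, let $\vartheta=(1-\gamma)/(1+\gamma)$ and $g=\vartheta e^{i\phi}$, where $\phi=\pi$ for odd $m$ and $\phi=\pi(m-1)/m$ for even $m$. We check that $\zeta=(1+g)/(1-g)$ lies in $\mathcal E$. Since $|g|=\vartheta$ and $\operatorname{Re}g\le0$,

$$
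1+|\zeta|^2=(\gamma+\gamma^{-1})x,\qquad 0<x\le\frac{1-\vartheta^2}{1+\vartheta^2}\le2\gamma .
$$

The identity reduces (8) to $(\varepsilon^2-\gamma^2)x\le\gamma(1-\gamma^2)$, which holds because $x\le2\gamma$ and $\varepsilon^2\le\frac12$.

Now $g^m=-\vartheta^m$, so $\zeta_m=\tanh(m\operatorname{artanh}\gamma)\le\nu$, where $\nu=\min\{1,m\gamma\}$. By (23), $a_2<2\nu$ and

$$
\overline W\ge\frac m\nu\Big(\frac\kappa4-1\Big)\ge\frac{\kappa-4}{4\gamma}.\qquad\square
$$

For large $\kappa$ and $\mu^2\ge\frac12$, Theorems 3.2 and 4.2 show that the best worst-case cost for a given $\omega$ has order $\gamma/\varepsilon^2+\kappa/\gamma$. One sweep always attains this order. For Young's parameter the order is $\kappa/\varepsilon$, and no choice of $m$ or $\alpha$ improves it. We now identify the optimal constant.

THEOREM 4.3. *As $\kappa\to\infty$ and $\mu\to1$, at any relative speed,*

$$
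\inf_{m,\omega,\alpha}\overline W=\left(\sqrt{27/8}+o(1)\right)\frac{\sqrt\kappa}{\varepsilon}.
$$

*The parameters (5) attain this value. Any parameters that attain it satisfy $\gamma/\gamma_*\to1$ and $\alpha\lambda_2/(m\gamma)\to8/9$.*

*Proof.* Corollary 3.3 gives the upper bound. Consider any sequence of parameters with $\overline W=O(\sqrt\kappa/\varepsilon)$, and write $\asymp$ for equality of orders along it. By Theorem 4.2,

$$
\gamma\asymp\varepsilon\sqrt\kappa,\qquad x_*\asymp\sqrt\kappa/\varepsilon,\qquad a_2^2<4\max\{1,\gamma^2\}=o(\kappa),\qquad X:=\frac{a_2}{m\gamma}<2 .
$$

We exhibit two slowly decaying modes.

First, take $t=a_1$ and $\zeta=\max\{1,\gamma\}$. This point eventually belongs to $\mathcal E$, since $\gamma/(1-\mu)\to\infty$. We have $1\le\zeta_m\le\zeta$, so $t\le t\zeta_m\le2\zeta^2/\kappa\to0$. Equation (21) therefore has a root $v\sim2/t$, and (22) gives

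$$
\overline W\ge(1-o(1))\,\frac{\kappa}{X\gamma}. \tag{25}
$$

Thus $X$ is bounded away from zero, and $m=a_2/(X\gamma)=O(1+1/\gamma)=o(1/\varepsilon)$. Pass to a subsequence on which $X\to X_0>0$.

Second, fix $X'\in(0,X_0)$ and $d\in(0,1)$. Take $t=X'm\gamma$, which eventually lies in $[a_1,a_2]$. Take the boundary point $\zeta=x+iy$ of $\mathcal E$ given by

$$
x=(1-d)x_*,\qquad 1+y^2=\frac{2xd}\gamma=\frac{4d(1-d)}{\varepsilon^2},\qquad y>0 .
$$

Then $m=o(y)$ and $y=o(x)$. Hence

$$
\zeta_m=\coth\big(m\operatorname{artanh}(1/\zeta)\big)=\frac\zeta m+O\Big(\frac m{|\zeta|}\Big)=\frac\zeta m+o\Big(\frac ym\Big).
$$

Put $\theta=1-t\xi$. Since $\gamma x\asymp\kappa$ and $1+t^2=o(\kappa)$, equation (21) becomes

$$
(\theta-it\eta)^2=-2X'\gamma x\,(1+o(1))-2iX'\gamma y\,(1+o(1)),
$$

where both $o(1)$ terms are real. It follows that

$$
t^2\eta^2\sim2X'\gamma x,\qquad \theta^2\sim\frac{X'\gamma y^2}{2x}\to X'd .
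$$

Choose the root with $\theta>0$. By (22), $\theta<1$, so $X'd\le1$. As $X'$ and $d$ were arbitrary, $X_0\le1$. For this root,

$$
R(v)\ge\frac{\eta^2}{\xi}=\frac{t^2\eta^2}{t(1-\theta)}\sim\frac{2(1-d)x_*}{m\,(1-\sqrt{X'd})}\to\infty .
$$

Let $b=\sqrt{1-X'}$ and choose $d=(1-b)/(1+b)$. Then $(1-d)/(1-\sqrt{X'd})=2/(1+b)$. Applying (22) and letting $X'$ increase to $X_0$, we obtain

$$
\overline W\ge(1-o(1))\,\frac{4\gamma}{\varepsilon^2(1+b_0)},\qquad b_0=\sqrt{1-X_0}. \tag{26}
$$

The product of (25) and (26) gives

$$
\liminf\frac{\varepsilon^2\,\overline W^2}{\kappa}\ge\frac4{(1-b_0)(1+b_0)^2}\ge\frac{27}8 .
$$

Every subsequence has a further subsequence to which this argument applies, so the lower bound is proved. The last inequality is strict unless $b_0=\frac13$, that is, $X_0=\frac89$. If the optimal value is attained, then (25) and (26) must both be asymptotic equalities, and this gives $\gamma\sim\gamma_*$. $\square$

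## 5. Model problem: Stokes flow on fine meshes.

The lower bounds of §4 use specially constructed matrices $B$. We now show that Young's parameter also restricts the outer step for the Stokes equations themselves.

The tool is a counterpart of Kahan's condition $|\omega-1|<1$, which comes from the identity $\det G=(1-\omega)^n$ [13]. It does not require (3). The proof is a mean-value argument in the spirit of Bode's sensitivity integral in control theory.

LEMMA 5.1. *Let $C=0$ and $\alpha\lambda_2\le2$. If $\rho\le1$, then*

$$
\operatorname{tr}\big((I-F)T\big)\le102\,\Lambda,\qquad \Lambda=\log\frac1{|\det F|}=mn\log\frac1{|\omega-1|}. \tag{27}
$$

*Proof.* We may assume that $\Lambda<\infty$. Let $U$ be the orthogonal polar factor of $F$. The singular values $\sigma_j$ of $F$ are at most one, so the trace norm satisfies $\|F-U\|_{\rm tr}=\sum(1-\sigma_j)\le\Lambda$. For $Y=F$ and $Y=U$, define

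$$
N_Y=(I-T)+Y(I+T),\qquad P_Y(z)=Y-zN_Y+z^2I,\qquad \tilde P_Y(z)=I-zN_Y+z^2Y,
$$

and let $\varphi_Y=\log|\det P_Y/\det\tilde P_Y|$.

The matrix $P_F(z)$ is the one in (14). Any zero $z\ne1$ of its determinant is an eigenvalue of (10), so all the zeros $z_j$ lie in the closed unit disk. They are symmetric under conjugation, and hence

$$
\varphi_F(z)=\sum_j\log\left|\frac{z-z_j}{1-\bar z_jz}\right| .
$$

Thus $\varphi_F$ is subharmonic and nonpositive for $|z|<1$, with $\varphi_F(0)=-\Lambda$.

Let $|z|\le r=\frac1{10}$. Since $\|N_Y\|\le4$, the matrices $P_U$, $\tilde P_U$, and $\tilde P_F$ have inverses of norm at most $2$. Also,

$$
\|P_F-P_U\|_{\rm tr}\le1.3\Lambda,\qquad \|\tilde P_F-\tilde P_U\|_{\rm tr}\le0.31\Lambda .
$$

Applying $\log|\det(I+Z)|\le\|Z\|_{\rm tr}$ to $P_U^{-1}P_F$ and $\tilde P_F^{-1}\tilde P_U$ gives $\varphi_F\le\varphi_U+4\Lambda$. Together with $\varphi_F\le0$, this yields

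$$
\varphi_F\le4\Lambda+\min\{\varphi_U,0\}\qquad\text{for }|z|\le r. \tag{28}
$$

The function $\varphi_U$ is harmonic on this disk, and its expansion at the origin is

$$
\varphi_U(z)=\operatorname{tr}(N_U-U^TN_U)\operatorname{Re}z+O(|z|^2)=-2\tau\operatorname{Re}z+O(|z|^2),\qquad \tau=\operatorname{tr}\big((I-U)T\big).
$$

On the circle $z=re^{i\phi}$, the mean of $\varphi_U$ is zero and the mean of $\varphi_U\cos\phi$ is $-r\tau$. Therefore the mean of $|\varphi_U|$ is at least $r\tau$, and that of $\min\{\varphi_U,0\}$ is at most $-r\tau/2$. Averaging (28) over the circle gives $-\Lambda\le4\Lambda-r\tau/2$, so $\tau\le100\Lambda$. Finally, $|\operatorname{tr}((U-F)T)|\le2\Lambda$. $\square$

Consider the Stokes equations on the unit square with Dirichlet conditions. Use piecewise linear velocities on a uniform mesh of right triangles of width $h\le\frac14$. Then $A$ consists of two copies of the five-point Laplacian. For point SOR with any consistent ordering, $\mu=\cos\pi h$ and $\varepsilon=\sin\pi h$.

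THEOREM 5.2. *Let $A$ be this matrix, consistently ordered, and let $\omega=\omega_b$, $C=0$, and $\alpha\lambda_2\le2$. Let $B$ and $Q$ be any matrices for which at least $\sigma n$ eigenvalues of $Q^{-1}S$ are greater than or equal to $\lambda_*$, where $0<\sigma\le1$ and $\lambda_*>0$. If $\rho\le1$, then*

$$
m\ge c(\sigma)\,\frac{\alpha\lambda_*}{h},
$$

*where $c(\sigma)>0$ depends only on $\sigma$.*

*Proof.* Put $\beta=\sigma/24$ and $c_1=\sigma^2\beta^8/56$. Since $\alpha\lambda_*\le2$, the assertion holds if $mh\ge c_1$. Assume that $mh<c_1$. Then $\Lambda=2mn\operatorname{artanh}(\sin\pi h)\le7mnh$.

By Young's relation $(g+\omega-1)^2=g\omega^2\nu^2$ between SOR eigenvalues $g$ and Jacobi eigenvalues $\nu$ [14], the eigenvalues of $F$ are

$$
(\omega_b-1)^me^{2im\psi_{jk}},\qquad \psi_{jk}=\arccos\frac{\cos j\pi h+\cos k\pi h}{2\cos\pi h},\qquad 1\le j,k\le h^{-1}-1,
$$

each taken twice. Call an eigenvalue *resonant* if $|\sin m\psi_{jk}|\le\beta^2$. The resonant angles in $[0,\pi]$ form $m+1$ intervals of total length at most $\pi\beta^2$.

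Fix $k$ and discard the indices with $jh\notin[\beta,1-\beta]$. There are at most $2\beta/h$ of them. The remaining angles are separated by at least $\frac12\pi h\sin\pi\beta\ge\pi\beta h$. Hence at most $3\beta/h+m+1$ indices $j$ are resonant in all. The resonant fraction of the eigenvalues is therefore at most $6\beta+4mh\le\sigma/2$. Every other eigenvalue has real part at most $1-2\beta^4$.

By hypothesis, $T\ge\alpha\lambda_*\Pi$ for an orthogonal projector $\Pi$ of rank at least $\sigma n$. The symmetric part of $I-F$ is positive semidefinite, so

$$
\operatorname{tr}\big((I-F)T\big)\ge\alpha\lambda_*\operatorname{tr}\big((I-F)\Pi\big).
$$

Evaluate the last trace in a Schur basis for $F$. Since $\|F\|\le1$, the strictly triangular part of $F$ has squared Frobenius norm at most $n(1-(\omega_b-1)^{2m})\le2\Lambda$. The diagonal entries of $\Pi$ lie in $[0,1]$, and those at nonresonant positions sum to at least $\sigma n/2$. By the Cauchy–Schwarz inequality,

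$$
\operatorname{tr}\big((I-F)\Pi\big)\ge\sigma\beta^4n-\sqrt{2n\Lambda}\ge n\big(\sigma\beta^4-\sqrt{14mh}\big)\ge\tfrac12\sigma\beta^4n .
$$

Lemma 5.1 now gives $\frac12\sigma\beta^4\alpha\lambda_*\le714\,mh$. $\square$

For the $P_1(h)P_1(2h)$ discretization, $C=0$ and $B$ has rank $(1/(2h)+1)^2-1\ge n/8$. With no preconditioning, or with the diagonal or tridiagonal part of the pressure mass matrix, $\kappa$ is bounded independently of $h$ [9, §4]. The classical outer parameter $\alpha=2/(\lambda_1+\lambda_2)$ satisfies $\alpha\lambda_1=2/(\kappa+1)$. Theorem 5.2 with $\lambda_*=\lambda_1$, together with Corollary 3.3, gives the following result.

COROLLARY 5.3. *For this discretization and these preconditioners, there is a constant $c>0$ such that (2), with a consistent ordering, $\omega=\omega_b$, and $\alpha=2/(\lambda_1+\lambda_2)$, has $\rho>1$ whenever $m<c/h$. With the parameters (5), it converges with one sweep per step, at cost $W=O(\sqrt\kappa/h)$.*

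*Remark* 5.1. The order $1/h$ of the required number of sweeps is sharp. For $\gamma=\varepsilon$, inequality (8) says that $R(\zeta)\le2/\varepsilon$, that is, $|g(\zeta)|^2\le\omega_b-1$. The theorem of Crouzeix and Palencia [7] states that $\|f(H)\|\le(1+\sqrt2)\max_{\operatorname{fov}(H)}|f|$ for $f$ analytic near $\operatorname{fov}(H)$. It gives $\|F\|\le(1+\sqrt2)(\omega_b-1)^{m/2}$. If $\alpha\lambda_2$ is bounded away from $2$, then $O(1/h)$ sweeps bring $\operatorname{fov}(K)$ close enough to $1$ for Lemma 2.2 to ensure convergence.

Table 1 evaluates (5) and (19) for the four preconditioned problems of [9]. The two stabilized problems satisfy the condition on $\kappa$ in Corollary 3.3.

TABLE 1. *Parameters and bounds for $h=1/32$, where $\omega_b=1.82$.*

| Discretization | Preconditioning | $\kappa$ | $\omega_*$ | Bound (19) | Bound $\times\log10^6$ | Fewest SOR sweeps in [9, Table 4] |
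|---|---|---|---|---|---|---|
| $P_1(h)P_1(2h)$ | Diagonal | 22.71 | 1.56 | 121 | 1670 | 3502 |
| $P_1(h)P_1(2h)$ | Tridiagonal | 16.19 | 1.61 | 113 | 1560 | 2145 |
| $P_1(h)P_1(h)$ | Diagonal | 9.82 | 1.68 | 107 | 1470 | 1317 |
| $P_1(h)P_1(h)$ | Tridiagonal | 9.86 | 1.68 | 107 | 1470 | 1405 |

The last two columns are only roughly comparable, and we have run no new experiments. The first converts an upper bound on the asymptotic cost into a number of sweeps for six digits, and it ignores transients. The second is a measured count for the best of four inner tolerances. The bound is below the measured count for the two larger values of $\kappa$ and slightly above it for the other two.

*Remark* 5.2. The lower bounds concern algorithm (2) with constant $m$, $\omega$, and $\alpha$. They do not cover sweep counts chosen by a residual test, as in [9], or other inner solvers. For the Stokes equations, multigrid inner iterations remain asymptotically cheaper than SOR as $h\to0$.
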